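# Renormalization and Finite-Dimensional Approximation of the Pointwise Minimax Risk

Claude

*Autonomous unpublished manuscript*

*Abstract.* Renormalization determines the minimax mean squared error for a linear functional in white noise up to a factor $4/5$, using one kernel and a one-dimensional subfamily. With several kernels and dimensions we replace $4/5$ by $1-\eta$, for any $\eta>0$, in two settings. The first is estimation of a function or derivative at a point from direct, Riesz or Radon data, under any closed, homogeneous, translation-invariant smoothness seminorm which is Lipschitz under rotations. The dimension needed is polynomial in $1/\eta$, and both it and the number of kernels are bounded uniformly in the seminorm. On the line, $k$ dimensions leave a relative error $O(k^{-2}\log^3k)$. The second is any renormalizing problem with a closed quadratic constraint, where the error is $O(e^{-c\sqrt k})$. In both, the rate exponent lies strictly between 0 and 1.

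## 1. Introduction

Suppose that an unknown object $f$ on $R^d$ is seen through

$$Y(dt)=(Kf)(t)\,dt+\varepsilon W(dt),\tag{1}$$

and that we want the value of a linear functional $T(f)$. The prior information is $f\in\mathscr F=\{J_2(f)\le C\}$, with $J_2$ a seminorm. Put $J_0=T$ and $J_1(f)=\|Kf\|_2$. The problem *renormalizes* if $J_i(af(b\,\cdot))=ab^{s_i}J_i(f)$ for $a,b>0$ and $i=0,1,2$. We assume throughout that

$$r=(s_2-s_0)/(s_2-s_1)\in(0,1).$$

Let $\operatorname{val}(\mathscr P_{\varepsilon,C})=\sup\{T(f):J_1(f)\le\varepsilon,\ J_2(f)\le C\}$. Let $R^*$ and $R_A^*$ be the minimax mean squared errors among all estimates and among affine ones. Donoho and Low (1992, Lemma 1 and Theorem 1) proved that

$$\operatorname{val}(\mathscr P_{\varepsilon,C})=\operatorname{val}(\mathscr P_{1,1})\,C^{1-r}\varepsilon^r,\tag{2}$$

$$R_A^*=r^r(1-r)^{1-r}\operatorname{val}(\mathscr P_{\varepsilon,C})^2,\qquad \tfrac45R_A^*\le R^*\le R_A^*.\tag{3}$$

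(They express $R_A^*$ through the modulus of continuity; their factor $2^{2-2r}$ should read $2^{2r-2}$.)

The only inexact statement here concerns $R^*$. Its upper bound comes from a single kernel estimate, and its lower bound from a hardest line segment in $\mathscr F$; see Ibragimov and Hasminskii (1984), Donoho, Liu and MacGibbon (1990), Donoho and Liu (1991) and Donoho (1994). Some gap is unavoidable, since nonlinear estimates can improve on the best linear one [Sacks and Strawderman (1982)]. This suggests two questions.

1. How many dimensions must a subfamily have to carry a fraction $1-\eta$ of the minimax risk?
2. How many kernel estimates must be combined to come equally close from above?

For a fixed problem, the minimax theorem shows that some finite dimension answers the first question. It gives no bound on that dimension, and so no way to tell when a computed lower bound is close to $R^*$. Nor does it answer the second question: smoothness classes on $R^d$ are unbounded in $J_1$, so an estimate cannot simply be approximated uniformly over $\mathscr F$.

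Section 3 answers both questions for point functionals, under the invariance conditions of Definition 3. Dimension $\eta^{-(d-1/2)}$ suffices up to logarithms, and the number of kernels is bounded uniformly in $J_2$. The method is to use small renormalizations as a smoothing device. Section 4 checks the conditions for the functionals tabulated by Donoho and Low. Section 5 shows that the exact constant carries over to deconvolution problems which renormalize only asymptotically. Section 6 treats quadratic constraints, where $O(\log^2(1/\eta))$ kernels and dimensions suffice without translation invariance. Proofs are in Section 7.

The closest earlier result is the hardest one-dimensional subfamily theorem cited above. Information inequalities give other lower bounds on pointwise constants [Brown and Low (1991), Takatsu and Kuchibhotla (2024), Young, Shah and Samworth (2026)], and the one-dimensional problem can be solved numerically with guarantees [Montiel Olea and Zubova (2026)]. We know of no earlier bound on the dimension or the number of kernels needed for arbitrary relative accuracy.

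Several ingredients are classical. Exact scaling of $R^*$ is in Low (1992). Smoothing by averaging over a group goes back to Gårding (1947). Lemma 2 is a version of Meyer's observation that Besov spaces are extremal among invariant spaces, proved by Calderón's reproducing formula; see Frazier, Jawerth and Weiss (1991). The first step in the proof of Lemma 1 adapts Mazur's device of finitely many norming functionals. The geometric partition in Section 6 is in the spirit of Newman (1964), and the contractions used there are of the kind studied by Ameur (2003).

Our results have limits. They do not raise the constant $4/5$ for affine estimates themselves, and they give no closed form for $R^*$. They omit problems which satisfy neither Definition 3 nor the hypotheses of Section 6. Our bound on the number of kernels in Theorem 1 is very large, and we do not claim that any exponent is optimal.

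## 2. Kernel banks and slices

We suppose that the objects form a real Hilbert space $\mathscr H$ with norm $\|f\|=J_1(f)$; in particular, only objects with $J_1(f)<\infty$ are considered. We write $J=J_2$, allow it the value $\infty$, and assume that it is *closed*, that is, lower semicontinuous on $\mathscr H$. By sufficiency, the data (1) amount to the kernel estimates

$$Y(v)=\int (Kv)(t)\,Y(dt)=\langle v,f\rangle+\varepsilon Z(v),\qquad v\in\mathscr H,$$

where $Z$ is centered Gaussian with covariance $\langle\cdot,\cdot\rangle$.

**Definition 1.** $\overline R_N$ is the infimum of the maximum risk over $\mathscr F$ of the estimates $G(Y(v_1),\dots,Y(v_N))$, taken over all $v_i\in\mathscr H$ and measurable $G$.

**Definition 2.** For a finite-dimensional subspace $E\subset\mathscr H$, an *$E$-slice* is a nonempty set $\mathscr F\cap(f_0+E)$. The supremum of the minimax risks of the $E$-slices is $\underline R(E)$.

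Clearly $\underline R(E)\le R^*\le\overline R_N$. The classical theory says that with $\dim E=N=1$ the ratio of the outer terms can be made at least $4/5$.

The map $f\mapsto af(b\,\cdot)$, with $ab^{s_1}=\varepsilon$ and $ab^{s_2}=C$, identifies the experiment at $(1,1)$ with the experiment at $(\varepsilon,C)$. It takes kernels to kernels and slices to slices, and multiplies every risk by $C^{2-2r}\varepsilon^{2r}$. We may therefore multiply $J_1$ and $J_2$ by constants and take $\varepsilon=C=1$, at the price of dilating $E$.

We often use the following standard fact. If $y\sim N(\theta,I)$ and $A$ is a contraction between Euclidean spaces, then adding independent $N(0,I-AA^*)$ noise to $Ay$ *simulates* an observation from $N(A\theta,I)$. Such randomization can be averaged out of an estimate without increasing its risk.

**Lemma 1.** *Let $\varepsilon=C=1$ and $0<\eta\le1/2$. Let $\|\cdot\|_-\le\|\cdot\|$ be a second norm on $\mathscr H$, with $|T(f)|\le B_0(\|f\|_-+J(f))$ whenever $J(f)<\infty$. Suppose that a linear operator $A$ on $\mathscr H$ and a subspace $V$ of dimension $k\ge1$ satisfy:*

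(a) *$\|Af\|\le\|f\|$ and $J(Af)\le(1+\eta)J(f)$.*

(b) *$|T(Af)-T(f)|\le\eta(\|f\|_-+J(f))$ whenever $J(f)<\infty$.*

(c) *$J(A\,\cdot)$ and the functionals $\langle v,\cdot\rangle$, $v\in V$, are finite and $\|\cdot\|_-$-continuous.*

(d) *$T(Az)=0$ for $z\perp V$, and $\mathbb E\,J(AZ')^2\le\eta^6$ for the standard Gaussian vector $Z'$ of any finite-dimensional subspace of $V^\perp$.*

*Then there is an estimate, based on $N$ kernels, whose maximum root mean squared error is at most $\underline R(AV)^{1/2}+B\eta$. Here $B$ depends only on $B_0$, the kernels define $\|\cdot\|_-$-continuous functionals, and*

$$N\le k+2+n(3/\eta)^{nk},\qquad n=\lceil(9/\eta)^k\rceil.\tag{4}$$

Condition (d) is the important one. It says that the noise outside $V$, once smoothed by $A$, is negligible as measured by $J$. The corresponding part of the object may be arbitrarily large, but it can be treated as known and used to select a slice.

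## 3. Averaging over renormalizations

We now describe a family of problems in which $A$ and $V$ can be constructed.

**Definition 3.** A problem is *admissible*, with parameters $(d,\alpha,\mathbf i,s_2,M)$, if the following hold.

(i) $T(f)=(D^{\mathbf i}f)(0)$.

(ii) $J_1(f)^2$ is a positive multiple of $\int|\hat f(\lambda)|^2|\lambda|^{-2\alpha}d\lambda$, with $\alpha\ge0$. The space $\mathscr H$ consists of the real tempered distributions whose transform is a function making this integral finite.

(iii) $J$ is a closed, translation-invariant seminorm with dilation exponent $s_2>|\mathbf i|$, and $0<J(f)<\infty$ for some $f$.

(iv) $J(f\circ O)\le(1+M\|O-I\|)J(f)$ for all $O\in SO(d)$.

Thus $s_0=|\mathbf i|$ and $s_1=-\alpha-d/2$. Condition (iv) is empty when $d=1$. We put $d_*=1$ if $M=0$ and $T(f)=f(0)$, and $d_*=d$ otherwise. For admissible problems, $B$ denotes a constant depending only on the parameters, which may change from line to line. We take the multiple in (ii) to be 1, and set

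$$\|f\|_-^2=\int|\hat f(\lambda)|^2\min(1,|\lambda|^{-2\alpha})\,d\lambda .$$

Fix a smooth radial $\hat\chi\ge0$, supported in $1/2\le|\lambda|\le2$, with $\sum_j\hat\chi(2^{-j}\lambda)=1$ for $\lambda\neq0$. Let $\Delta_j$ be the Fourier multiplier $\hat\chi(2^{-j}\lambda)$. Fix also a smooth real radial $\hat\phi$, equal to 1 on that annulus and supported in $1/4\le|\lambda|\le4$. The next lemma is the source of uniformity in $J$.

**Lemma 2.** *In an admissible problem, $0<J(\phi)<\infty$. If $J$ is scaled so that $J(\phi)=1$, then*

$$B^{-1}\sup_j2^{js_2}\|\Delta_jf\|_\infty\le J(f)\le\sum_j2^{j(s_2+d)}\|\Delta_jf\|_1 .\tag{5}$$

*If also $J(f)<\infty$, the derivatives of $f$ of order $s_0$ are continuous and bounded by $B(\|f\|_-+J(f))$.*

In particular, $T$ is well defined and $\operatorname{val}(\mathscr P_{1,1})$ is automatically finite.

The operator $A$ will average $f$ over small random translations, rotations and dilations. Each of these nearly preserves $J_0$, $J_1$ and $J_2$, while their average smooths white noise enough to make $J$ finite.

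**Lemma 3.** *Let $0<h\le1/B$. There are $A$ and $V$, depending only on $h$ and the parameters, which satisfy* (a)–(d) *with $\eta=Bh^2$ in every admissible problem with $J(\phi)=1$. Moreover,*

$$\dim V\le Bh^{-(2d_*-1)}\log^{1+d_*/2}(1/h).$$

The three lemmas give our main result.

**Theorem 1.** *Fix the parameters and $0<\eta\le1/2$. There are an integer $N$ and a space of functions $E$, depending on nothing else, with*

$$\dim E\le B\,\eta^{-(d_*-1/2)}\log^{1+d_*/2}(1/\eta),$$

*which have the following property. For every admissible problem with these parameters and all $\varepsilon,C>0$, some dilate $E_b=\{e(b\,\cdot):e\in E\}$ satisfies*

$$(1-\eta)\,\overline R_N\le\underline R(E_b)\le R^*\le\overline R_N .$$

*Proof.* Normalize so that $\varepsilon=C=J(\phi)=1$, and let $E=AV$. The lemmas give

$$\overline R_N^{\,1/2}\le\underline R(E)^{1/2}+Bh^2 .$$

Apply the upper bound in (5) to one fixed $f$ with $T(f)=1$ and $\hat f\in C_0^\infty(R^d\setminus\{0\})$. This gives $\operatorname{val}(\mathscr P_{1,1})\ge1/B$, so $\overline R_N\ge R^*\ge1/B$ by (3). Hence $\underline R(E)\ge(1-Bh^2)\overline R_N$. Take $h^2$ to be a sufficiently small multiple of $\eta$. $\square$

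The bandwidth is $b=(\varepsilon J_2(\phi)/C)^{1/(s_1-s_2)}$. Thus the direction of a nearly hardest slice depends on the seminorm only through $s_2$, $M$ and the number $J_2(\phi)$. The offset $f_0$ and the kernels may depend on the seminorm in other ways.

## 4. Applications

Table 1 of Donoho and Low (1992) lists three observation schemes: direct data, the Riesz transform $(R_\alpha f)^\wedge=|\lambda|^{-\alpha}\hat f$, and the planar Radon transform. All satisfy (ii), the first with $\alpha=0$ and the last with $\alpha=1/2$.

It also lists three kinds of constraint: the Sobolev seminorms $N_{m,p}$, the Hölder seminorms $L_{m,\beta}$, and $M_{m,p}(f)=\|\,|\lambda|^m\hat f\,\|_p$. For $1\le p\le\infty$ and $0<\beta\le1$ these are closed and translation invariant, provided $N_{m,1}$ is read as total variation. The seminorm $M_{m,p}$ is rotation invariant. For the other two, the chain rule shows that a rotation mixes the derivatives of order $m$ by a matrix $I+O(\|O-I\|)$, which gives (iv). So Theorem 1 covers every such combination with $s_2>s_0$.

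When $d_*=1$, solving the dimension bound for $\eta$ gives

$$\sup_{\dim E\le k}\underline R(E)\ \ge\ \Bigl(1-B\,\frac{\log^3k}{k^2}\Bigr)R^*,\qquad k\ge2 .$$

This holds for every admissible problem on the line. It also holds in any dimension for estimating $f(0)$ under an admissible rotation-invariant constraint, for instance in tomography under $M_{m,p}$. The exponent 2 depends neither on the smoothness nor on the degree of ill-posedness.

## 5. Inhomogeneous $K$

Theorem 2 of Donoho and Low shows that a convolution which resembles $R_\alpha$ at high frequencies has asymptotically the same modulus of continuity. That determines its minimax risk to within the factor $4/5$. A finite bank of kernels is easily moved from one experiment to the other, and this removes the factor.

**Theorem 2.** *Consider an admissible problem with $K=R_\alpha$. Let $K'$ be a real convolution operator with multiplier $\hat k$. Suppose that $|\hat k|$ is bounded, and bounded away from zero, on bounded sets, and that $|\lambda|^\alpha|\hat k(\lambda)|\to1$ as $|\lambda|\to\infty$. Then the minimax risks among all estimates, over the same class $\mathscr F\subset\mathscr H$, satisfy*

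$$R^*_{K'}(\varepsilon)\sim R^*_{K}(\varepsilon)=R^*_K(1)\,\varepsilon^{2r},\qquad\varepsilon\to0 .$$

## 6. Quadratic constraints

When $J_2^2$ is a quadratic form, the approximating problem can be written down and the convergence is much faster. Define a measure on $(0,\infty)$ by

$$\nu(dx)=\pi^{-1}r^r(1-r)^{1-r}\sin(\pi r)\,x^{-r}dx .\tag{6}$$

Given $n\ge1$, put $j_0=\lceil n/(1-r)\rceil$ and $j_1=\lceil n/r\rceil$. On each interval $[4^j,4^{j+1})$ with $-j_0\le j<j_1$, take the $n$-point Gauss quadrature rule for $\nu$. List all the nodes and weights as $(x_l,w_l)$. Let $\rho_n(r)$ be the minimax risk for estimating

$$\sum_l\sqrt{w_l}\,\theta_l\quad\text{subject to}\quad\sum_lx_l\theta_l^2\le1,$$

from independent observations $y_l\sim N(\theta_l,1)$.

**Theorem 3.** *Suppose that the problem renormalizes with $0<r<1$, that $0<\operatorname{val}(\mathscr P_{1,1})<\infty$, and that $J_2^2$ is a closed quadratic form on $\mathscr H$. Put $N=n(j_0+j_1)+1$, so that $N\le2n^2/(r(1-r))$. Then*

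$$(1-10\cdot2^{-n})\,\overline R_N\le\rho_n(r)\operatorname{val}(\mathscr P_{\varepsilon,C})^2\le R^*\le\overline R_N .$$

Letting $n\to\infty$ gives the counterpart of (3) for arbitrary estimates:

$$R^*=\rho(r)\operatorname{val}(\mathscr P_{1,1})^2\,C^{2-2r}\varepsilon^{2r},\qquad\rho(r)=\lim_n\rho_n(r).$$

The theorem applies to the deconvolution, tomography and half-line examples in Sections 8.1–8.3 of Donoho and Low (1992). In each of them the exact efficiency of the optimal kernel is $\rho(r)/(r^r(1-r)^{1-r})$, a function of $r$ alone.

## 7. Proofs

### 7.1. Proof of Lemma 1

Write $|f|_A=J(Af)$, and let $P$ be the orthogonal projection on $V$. For $G\subset V$, put

$$\operatorname{rad}(G)=\inf_{y\in\mathscr H}\ \sup_{z\in G}|y+z|_A .$$

*Step 1: finitely many functionals select a slice.* We find $V'\perp V$, with projection $P'$ and dimension at most $n(3/\eta)^{nk}$, such that

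$$\operatorname{rad}\{Pg:\ |g|_A\le c,\ P'g=w\}\le(1+3\eta)c\qquad(w\in V',\ c>0).\tag{7}$$

By homogeneity take $c=1$, and call the set $G$.

The radius of an $n$-tuple is a seminorm on $V^n$. An $\eta$-net of its dual unit ball gives at most $(3/\eta)^{nk}$ linear forms $\xi$ with $|\xi|\le\operatorname{rad}$ and $\max_\xi\xi\ge(1-\eta)\operatorname{rad}$. For each $\xi$, the map

$$(y+z_1,\dots,y+z_n)\mapsto\xi(z_1,\dots,z_n),\qquad y\in\mathscr H,\ z_i\in V,$$

is well defined on a subspace of $\mathscr H^n$ and is dominated there by $\max_i|y+z_i|_A$. By the Hahn–Banach theorem and (c), it extends to a functional

$$\sum_i\langle\xi_i,g_i\rangle\le\max_i|g_i|_A,\qquad\xi_i\in\mathscr H .$$

The extension vanishes on constant tuples, so $\sum_i\xi_i=0$. Each $\langle\xi_i,\cdot\rangle$ is $\|\cdot\|_-$-continuous. Let $V'$ be spanned by all the vectors $\xi_i-P\xi_i$.

If $|g_i|_A\le1$ and $P'g_i=w$ for every $i$, then

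$$\xi(Pg_1,\dots,Pg_n)=\sum_i\langle\xi_i,Pg_i+w\rangle=\sum_i\langle\xi_i,g_i\rangle\le1 .$$

So any $n$ points of $G$ have radius at most $1/(1-\eta)$. In particular, $G$ has $|\cdot|_A$-diameter at most 4. By comparison of volumes, a maximal $\eta$-separated subset of $G$ has at most $(1+8/\eta)^k\le n$ points. Hence $\operatorname{rad}(G)\le1/(1-\eta)+\eta\le1+3\eta$, which is (7).

*Step 2: the estimate.* Apply the Hahn–Banach theorem on the diagonal of $\mathscr H\times\{J<\infty\}$, first to (b) and then to the bound on $T$. We obtain $v,v_0\in\mathscr H$ with

$$|\langle v,f\rangle|\le\eta\|f\|_-,\qquad|T(f)-T(Af)-\langle v,f\rangle|\le\eta J(f),$$

$$|\langle v_0,f\rangle|\le B_0\|f\|_-,\qquad|T(f)-\langle v_0,f\rangle|\le B_0J(f).$$

We use only $Y(v)$, $Y(v_0)$ and the two independent Gaussian vectors $Y_V=Pf+Z_V$ and $Y'=P'f+Z'$. This gives the count (4).

Round $Y'$ to a point $w$ of a lattice in $V'$, so fine that $|w-Y'|_A\le\eta$. The event $\Omega=\{|Z'|_A\le\eta\}$ has probability at least $1-\eta^4$, by (d). Let $f\in\mathscr F$. On $\Omega$, the element $g=f+w-P'f$ satisfies

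$$Pg=Pf,\qquad P'g=w,\qquad|g|_A\le1+3\eta .$$

Put $c_1=1+12\eta>(1+3\eta)^2$. By (7) we can choose $y_w$, depending only on $w$, such that on $\Omega$

$$f'=A(y_w+Pf)/c_1\ \in\ \mathscr F\cap(Ay_w/c_1+AV).$$

From $Y_V$ we can simulate a standard Gaussian observation of $APf/c_1$ in $AV$. This is the sufficient statistic for $f'$ in its slice. Let $\hat T_w$ be a function of it whose root risk on that slice is at most $\underline R(AV)^{1/2}+\eta$. There are only countably many $w$, so measurability is not an issue. Define

$$\hat T_1=c_1\hat T_w-T(Ay_w)+Y(v).$$

By (d), $c_1T(f')=T(Ay_w)+T(Af)$. Conditioning on $Z'$ and using Minkowski's inequality, we get

$$\bigl(\mathbb E(\hat T_1-T(f))^21_\Omega\bigr)^{1/2}\le c_1\bigl(\underline R(AV)^{1/2}+\eta\bigr)+2\eta .\tag{8}$$

*Step 3: truncation.* Let $\hat T$ be the point of $[Y(v_0)-1/\eta,\ Y(v_0)+1/\eta]$ nearest to $\hat T_1$. Put $e=Y(v_0)-T(f)$, a Gaussian variable whose absolute mean and standard deviation are at most $B_0$.

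If $|e|\le1/\eta$, then $|\hat T-T(f)|\le\min(|\hat T_1-T(f)|,\,2/\eta)$. Otherwise $|\hat T-T(f)|\le2|e|\le2\eta e^2$. So the root risk of $\hat T$ exceeds the right side of (8) by at most

$$(2/\eta)\,\mathbb P(\Omega^c)^{1/2}+2\eta(\mathbb Ee^4)^{1/2}\le B\eta .$$

Since $\underline R(AV)\le R^*\le2B_0^2$, the lemma follows. $\square$

### 7.2. Proof of Lemma 2

A closed seminorm obeys Jensen's inequality for $\mathscr H$-valued integrals. Translation invariance therefore gives $J(g*f)\le\|g\|_1J(f)$ for real $g\in L_1$.

Let $J(f)<\infty$, and define $g$ and $\bar g$ by

$$\hat g=|\lambda|^d\hat\chi\hat f,\qquad \hat{\bar g}(\lambda)=\int_{1/8}^8\int_{SO(d)}\hat g(bO\lambda)\,dO\,\frac{db}b .$$

By (iii) and (iv), $J(\bar g)\le BJ(g)\le BJ(f)$.

Suppose $d\ge2$. On the support of $\hat\phi$, polar coordinates show that $\hat{\bar g}$ is the constant $|S^{d-1}|^{-1}\int\hat\chi\hat f$. So $\phi*\bar g$ is a fixed nonzero multiple of $\Delta_0f(0)\,\phi$.

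Suppose $d=1$, and put $z=\int_0^\infty\hat\chi\hat f$. On the support of $\hat\phi$, $\hat{\bar g}$ equals $z$ for $\lambda>0$ and $\bar z$ for $\lambda<0$. The real function with transform $\hat\phi(\lambda)e^{-i\operatorname{sgn}(\lambda)\arg z}$ has $L_1$ norm at most $B$, and its convolution with $\bar g$ is $|z|\phi$. Also $\operatorname{Re}z=\pi\Delta_0f(0)$.

In both cases $|\Delta_0f(0)|J(\phi)\le BJ(f)$. Translating and dilating $f$, we get

$$2^{js_2}\|\Delta_jf\|_\infty\,J(\phi)\le BJ(f).$$

Some nonzero $f$ has finite $J$, so $J(\phi)<\infty$.

Next, $\Delta_jf=\Delta_jf*2^{jd}\phi(2^j\cdot)$ and $\sum_j\Delta_jf=f$ in $\mathscr H$. Thus for any $f\in\mathscr H$,

$$J(f)\le J(\phi)\sum_j2^{j(s_2+d)}\|\Delta_jf\|_1$$

whenever the sum is finite. If $J(\phi)=0$, then $J$ vanishes on a dense set and, being closed, vanishes everywhere. This contradicts (iii), and (5) is proved.

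Finally let $|\mathbf j|=s_0$. The Cauchy–Schwarz inequality, and Bernstein's inequality combined with (5), give

$$\|D^{\mathbf j}\Delta_jf\|_\infty\le B\min\bigl\{2^{j(s_0+d/2)}\max(1,2^{j\alpha})\|\Delta_jf\|_-,\ \ 2^{-j(s_2-s_0)}J(f)\bigr\}.\tag{9}$$

Sum the first bound over $j\le0$ and the second over $j>0$. The series converges uniformly, which proves the last assertion. $\square$

### 7.3. Proof of Lemma 3

Put

$$\sigma_0=s_0-s_1,\qquad\sigma_2=s_2-s_1,\qquad L=\log(1/h),\qquad\tau=h^{1+(\sigma_0+2)/(s_2-s_0)} .$$

The renormalization $U_xf=e^{-s_1x}f(e^x\cdot)$ is unitary on $\mathscr H$. It multiplies $T$ by $e^{\sigma_0x}$ and $J$ by $e^{\sigma_2x}$.

*Step 1: the operator.* We use three averages.

- $A_1$ is Gaussian convolution, with multiplier $\exp(-\tau^2|\lambda|^2)$.
- $A_2f=\mathbb E\,f\circ O$, where $O$ is Brownian motion on $SO(d)$ at time $h^4$. It is normalized so that $A_2$ multiplies spherical harmonics of degree $l$ by $\mu_l=\exp(-h^4l(l+d-2))$. The case $l=1$ gives $\mathbb E\|O-I\|^2\le2d(1-\mu_1)\le Bh^4$. When $d_*=1$ we instead take $O$ uniform on $SO(d)$; then $A_2$ preserves $T$ and does not increase $J$.
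- $A_3=\int\gamma_h(x)U_x\,dx$, where $\gamma_h$ is the $N(0,h^2)$ density.

Let $A=e^{-\sigma_0^2h^2/2}A_3A_2A_1$. This is a contraction, and

$$J(Af)\le e^{\sigma_2^2h^2/2}(1+Bh^2)J(f),$$

which gives (a).

The integral $\int|\lambda|^{s_0}|(A_1f)^\wedge|$ is bounded by a multiple of $\|f\|_-$. By Fubini's theorem, $T(Af)=T(A_2A_1f)$, and this functional is $\|\cdot\|_-$-continuous. The chain rule and Lemma 2 give

$$|T(A_2A_1f)-T(A_1f)|\le Bh^2(\|f\|_-+J(f)).$$

Now apply (9) to $f-A_1f$. We have $\|\Delta_j(f-A_1f)\|_-\le B\tau^24^j\|f\|_-$ and $J(f-A_1f)\le2J(f)$. So for any integer $m\ge0$,

$$|T(f-A_1f)|\le B\tau^22^{m(\sigma_0+2)}\|f\|_-+B2^{-m(s_2-s_0)}J(f).$$

Taking $2^{m(s_2-s_0)}\asymp h^{-2}$ proves (b).

*Step 2: a Hilbert norm which dominates $J$.* Let $(\Psi_\kappa)$ be an orthonormal basis of real spherical harmonics, with degrees $l_\kappa$. For $d=1$ these are the even and the odd function on $\{\pm1\}$. The expansion

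$$e^{(d/2-\alpha)u}\hat f(e^u\omega)=\sum_\kappa f_\kappa(u)\,i^{l_\kappa}\Psi_\kappa(\omega)$$

identifies $\mathscr H$ with an orthogonal sum of real spaces $L_2(du)$. In these coordinates $U_x$ is translation by $x$. For a function $p$ of $u$, and for $f\in\mathscr H$, put

$$[p]^2=\sum_{q=0}^d\int(1+u^2)e^{2\sigma_2u}|p^{(q)}(u)|^2du,\qquad\|f\|_*^2=\sum_\kappa(1+l_\kappa)^{3d}[f_\kappa]^2 .$$

We claim that

$$J(f)\le B\|f\|_* .\tag{10}$$

By Cauchy–Schwarz and Plancherel, $\|\Delta_jf\|_1$ is at most $B$ times the $W^{d,2}$ norm of $\hat\chi\,\hat f(2^j\cdot)$. The Sobolev norm of order $d$ of $\Psi_\kappa$ is at most $B(1+l_\kappa)^d$. So if $f$ has a single component $p$, of degree $l$,

$$2^{j(s_2+d)}\|\Delta_jf\|_1\le B(1+l)^d\,2^{j\sigma_2}\Bigl(\sum_{q\le d}\int_{|u-j\log2|\le\log2}|p^{(q)}|^2\,du\Bigr)^{1/2}.$$

Sum over $j$, using (5) and Cauchy–Schwarz with weights $1+j^2$. This gives $J(f)\le B(1+l)^d[p]$. Since $\sum_\kappa(1+l_\kappa)^{-d}<\infty$, summing over components proves (10).

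*Step 3: the subspace.* In these coordinates,

$$(Af)_\kappa=e^{-\sigma_0^2h^2/2}\mu_{l_\kappa}\int f_\kappa(x)\,p_x\,dx,\qquad p_x(u)=\exp(-\tau^2e^{2x})\,\gamma_h(u-x).\tag{11}$$

When $d_*=1$, at most two components survive, and they have $\mu_l=1$. In all cases $\sum_\kappa\mu_{l_\kappa}(1+l_\kappa)^{3d}\le h^{-B}$.

Put $\delta=h\sqrt L$, and let $x$ be complex with real part $x'$ and $|\operatorname{Im}x|\le2\delta$. For small $h$,

$$|\gamma_h(u-x)|\le h^{-2}\gamma_h(u-x'),\qquad|\exp(-\tau^2e^{2x})|\le\exp(-\tau^2e^{2x'}/2).$$

Differentiating $q$ times in $u$ introduces a factor $h^{-q}$ and a polynomial in $(u-x)/h$. Since $\tau$ is a fixed power of $h$, it follows that

$$[p_x]\le h^{-B}(1+|x'|)\,e^{-\sigma_2|x'|}.\tag{12}$$

Thus $x\mapsto p_x$ is analytic in the strip, with values in the complex Hilbert space normed by $[\cdot]$. Also

$$\|f\|_-^2=\sum_\kappa\int f_\kappa(x)^2\min(1,e^{2\alpha x})\,dx,$$

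and $\sigma_2>\alpha$. So (10)–(12) show that $J(A\,\cdot)$ is finite and $\|\cdot\|_-$-continuous.

Divide an interval $[-X,X]$ into cells of length $2\delta$. Let $V_0$ consist of those $f$ whose components vanish outside $[-X,X]$ and are polynomials of degree less than $m$ on each cell, with $f_\kappa=0$ if $l_\kappa>l_*$ or $\mu_{l_\kappa}=0$. Let $V$ be spanned by $V_0$ and the vector representing $T\circ A$. Then (c) and the first part of (d) hold.

For $f\perp V$ and each retained $\kappa$, we may subtract from $p_x$ in (11), on each cell, its Taylor polynomial of degree $m-1$ about the midpoint. By (12) and Cauchy's estimate on a disk of radius $2\delta$, the remainder has norm at most $h^{-B}2^{-m}$.

The squared Hilbert–Schmidt norm of an integral operator is the integral of the squared norm of its kernel. Apply this to $A:V^\perp\to(\mathscr H,\|\cdot\|_*)$, treating separately the cells, the region $|x|>X$, and the degrees above $l_*$. With (10) we obtain

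$$\mathbb E\,J(AZ')^2\le B\,\mathbb E\|AZ'\|_*^2\le h^{-B}\bigl(X4^{-m}+e^{-\sigma_2X}+e^{-h^4l_*^2}\bigr),$$

where $B$ does not depend on $m$, $X$ or $l_*$. Choose $m\asymp L$, $X\asymp L$ and $l_*\asymp h^{-2}\sqrt L$, with large enough constants. The right side is then at most $h^{12}$, which completes (d). Finally,

$$\dim V\le1+B\,(X/\delta)\,m\,l_*^{\,d_*-1}\le Bh^{-(2d_*-1)}L^{1+d_*/2}.\qquad\square$$

### 7.4. Proof of Theorem 2

Put $q(\lambda)=|\lambda|^\alpha|\hat k(\lambda)|$. Renormalize both experiments as in the proof of Theorem 1. The Riesz experiment becomes fixed, with minimax risk $R^*$. The other becomes the unit-noise experiment with norm

$$\|f\|_b^2=\int|\hat f(\lambda)|^2|\lambda|^{-2\alpha}q(b\lambda)^2\,d\lambda,$$

where $b\to\infty$ as $\varepsilon\to0$. Call its minimax risk $R_b$. For $b\ge1$, the functions $q(b\lambda)$ are uniformly bounded and at least $c\min(1,|\lambda|^\alpha)$, for some $c>0$. They tend to 1 for $\lambda\ne0$. Fix $\eta,\delta>0$, and take $E$ and the estimate constructed for Theorem 1.

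By dominated convergence, $\|e\|_b\le(1+\delta)\|e\|$ on $E$ for large $b$. Hence the second experiment, restricted to an $E$-slice divided by $1+\delta$, can be simulated from the first experiment on that slice. This gives

$$(1+\delta)^2R_b\ge\underline R(E)\ge(1-\eta)R^* .$$

Conversely, let $(v_i)$ be an orthonormal basis for the span of the kernels. Their $\|\cdot\|_-$-continuity means that

$$\int|\hat v_i|^2|\lambda|^{-2\alpha}\max(1,|\lambda|^{-2\alpha})\,d\lambda<\infty .$$

So the second experiment supplies unbiased Gaussian estimates of the $\langle v_i,f\rangle$, with covariances

$$\int\hat v_i\,\overline{\hat v_j}\,|\lambda|^{-2\alpha}q(b\lambda)^{-2}\,d\lambda .$$

By dominated convergence this matrix tends to $I$. For large $b$, add noise to make it $(1+\delta)^2I$, and divide the estimates by $1+\delta$. The result has the law of the bank's output in the first experiment, at the object $f/(1+\delta)\in\mathscr F$. Hence $R_b\le(1+\delta)^2R^*/(1-\eta)$. Let $\eta,\delta\to0$. $\square$

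### 7.5. Proof of Theorem 3

Scale so that $\varepsilon=C=\operatorname{val}(\mathscr P_{1,1})=1$. By (2),

$$|T(f)|\le\|f\|^rJ(f)^{1-r}.\tag{13}$$

Replacing $\mathscr H$ by the closure of $\{J<\infty\}$, we have $J(f)=\|\Lambda^{1/2}f\|$ for a self-adjoint $\Lambda\ge0$.

*Step 1: the subfamily.* By (13), $T$ vanishes on the kernel of $\Lambda$ and is bounded on the spectral subspace for $[4^j,4^{j+1})$. Let $t_j$ represent $T$ there, and let $\nu$ be the sum of the spectral measures of the $t_j$. For $s>0$, the spectral theorem and (2) give

$$\int\frac{\nu(dx)}{1+sx}=\sup_f\frac{T(f)^2}{\|f\|^2+sJ(f)^2}=\sup_{t>0}\frac{t^{2r}}{t^2+s}=r^r(1-r)^{1-r}s^{r-1}.$$

By uniqueness of the Stieltjes transform, $\nu$ is the measure (6).

Let $E$ consist of the sums $f=\sum_{-j_0\le j<j_1}p_j(\Lambda)t_j$, with polynomials $p_j$ of degree less than $n$. For a node $x_l$ in the $j$th interval, put $\theta_l=\sqrt{w_l}\,p_j(x_l)$. Gauss quadrature is exact through degree $2n-1$, so

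$$\|f\|^2=\sum\theta_l^2,\qquad J(f)^2=\sum x_l\theta_l^2,\qquad T(f)=\sum\sqrt{w_l}\,\theta_l .$$

Thus $\rho_n(r)$ is the minimax risk on $\mathscr F\cap E$, and $\rho_n(r)\le R^*$.

*Step 2: a contraction for both norms.* Fix $j$ with $-j_0\le j<j_1$. Orthonormalize $t_j,\Lambda t_j,\dots$ to get $e_0,e_1,\dots$. Their closed span reduces $\Lambda$, and in this basis $\Lambda$ is tridiagonal. Put $a_m=\max(n-m,0)$ and $Ae_m=\tanh(a_m)\,e_m$. Do this for each such $j$, and let $A$ vanish on the orthogonal complement. Then $\|A\|\le1$, the range of $A$ is $E$, and $A$ vanishes on $E^\perp$.

We claim that $J(Af)\le J(f)$. On the $j$th block,

$$(\Lambda-A\Lambda A)_{mm'}=\frac{\cosh(a_m-a_{m'})\,\Lambda_{mm'}}{\cosh a_m\,\cosh a_{m'}} .$$

The numerators form the matrix $\Lambda+(\cosh1-1)\Pi\Lambda^\circ\Pi$, where $\Lambda^\circ$ is the off-diagonal part of $\Lambda$ and $\Pi$ projects on $e_0,\dots,e_n$. With $\Sigma=\operatorname{diag}((-1)^m)$ we have $\Lambda^\circ=(\Lambda-\Sigma\Lambda\Sigma)/2$. Both $\Lambda$ and $\Sigma\Lambda\Sigma$ lie between $4^jI$ and $4^{j+1}I$, so $\|\Lambda^\circ\|\le\frac32\,4^j$. Since $\frac32(\cosh1-1)<1$, the matrix of numerators is positive. This proves the claim.

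*Step 3: the estimate.* On each block $t_j$ is a multiple of $e_0$. Hence $\coth(n)\,T(Af)$ is the contribution to $T(f)$ of the spectrum in $[4^{-j_0},4^{j_1})$. By (13), the spectrum below contributes $\langle v,f\rangle$, where $\|v\|\le2^{-(1-r)j_0}\le2^{-n}$. The spectrum above contributes at most $2^{-rj_1}\le2^{-n}$ in absolute value on $\mathscr F$.

From the projection of the data on $E$, simulate an observation of $Af\in\mathscr F\cap E$. Apply to it an estimate $\hat T$ which is arbitrarily close to minimax on $\mathscr F\cap E$. Then $\coth(n)\hat T+Y(v)$ uses $N$ kernels, and so

$$\overline R_N^{\,1/2}\le\coth(n)\,\rho_n(r)^{1/2}+2\cdot2^{-n}\le\rho_n(r)^{1/2}+3\cdot2^{-n}.$$

The last step uses $\coth n-1\le2^{-n}$ and $\rho_n(r)\le R_A^*\le1$. By (3), $\overline R_N\ge R^*\ge2/5$. Therefore

$$\rho_n(r)/\overline R_N\ge1-6\sqrt{5/2}\;2^{-n}\ge1-10\cdot2^{-n}.\qquad\square$$

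## References

Ameur, Y. (2003). The Calderón problem for Hilbert couples. *Ark. Mat.* **41** 203–231.

Brown, L. D. and Low, M. G. (1991). Information inequality bounds on the minimax risk (with an application to nonparametric regression). *Ann. Statist.* **19** 329–337.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, III. *Ann. Statist.* **19** 668–701.

Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* **18** 1416–1437.

Donoho, D. L. and Low, M. G. (1992). Renormalization exponents and optimal pointwise rates of convergence. *Ann. Statist.* **20** 944–970.

Frazier, M., Jawerth, B. and Weiss, G. (1991). *Littlewood–Paley Theory and the Study of Function Spaces*. Amer. Math. Soc., Providence, RI.

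Gårding, L. (1947). Note on continuous representations of Lie groups. *Proc. Nat. Acad. Sci. U.S.A.* **33** 331–332.

Ibragimov, I. A. and Hasminskii, R. Z. (1984). Nonparametric estimation of the value of a linear functional in Gaussian white noise. *Theory Probab. Appl.* **29**.

Low, M. G. (1992). Renormalization and white noise approximation for nonparametric functional estimation problems. *Ann. Statist.* **20** 545–554.

Montiel Olea, J. L. and Zubova, E. (2026). Approximate minimax estimation of a bounded normal mean via stochastic mirror ascent. arXiv:2607.05350.

Newman, D. J. (1964). Rational approximation to $|x|$. *Michigan Math. J.* **11** 11–14.

Sacks, J. and Strawderman, W. (1982). Improvements on linear minimax estimates. In *Statistical Decision Theory and Related Topics III* **2** 287–304. Academic, New York.

Takatsu, K. and Kuchibhotla, A. K. (2024). Generalized van Trees inequality: Local minimax bounds for non-smooth functionals and irregular statistical models. arXiv:2405.06437.

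Young, E. H., Shah, R. D. and Samworth, R. J. (2026). Outrigger local polynomial regression. arXiv:2603.11282.
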